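# Optimal Transfer Bounds between Joint Embedding and Supervised Downstream Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A transfer bound turns the pretext loss of a self-supervised encoder into a guarantee for a linear classifier on its features. For VICReg, Barlow Twins and the Spectral Contrastive loss, Wasserer, Fleissner and Ghoshdastidar (2026) bound the downstream loss by the pretext loss plus an augmentation term $\sigma'$. Such additive bounds can be almost vacuous even when both losses vanish. We determine how much can be guaranteed. For VICReg and the Spectral Contrastive loss, we compute the exact worst-case downstream loss given the two terms of the pretext loss and a signed augmentation term $s\le\sigma'$. The result covers every dimension, number of classes $C$ and choice of hyperparameters. For Barlow Twins, we give a closed-form bound that needs no correction term and lies within $1/C$ of the worst-case squared loss. A third bound is exactly optimal when the full second-moment matrices of the pretext task may be used. All three hold for arbitrary class priors and bound the balanced top-1 error with constant one. They yield a two-sided surrogate relation, a label-free transfer bound and PAC-Bayesian downstream certificates.

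**Keywords:** Self-supervised learning, joint embedding, transfer bounds, linear probing, PAC-Bayes bounds

## 1. Introduction

Self-supervised learning trains an encoder $f$ on augmented, unlabeled data and then fits a linear classifier to the frozen features. A guarantee for this pipeline needs a generalization bound for the pretext loss and a transfer bound from the pretext loss to the downstream loss. PAC-Bayesian methods provide non-vacuous bounds of the first kind (van Elst and Ghoshdastidar, 2025). This paper concerns the second kind.

Computable transfer bounds mostly follow the mean classifier approach of Arora et al. (2019), which Y. Wang et al. (2022) and van Elst and Ghoshdastidar (2025) adapted to augmentations. Wasserer et al. (2026) extended it to VICReg (Bardes et al., 2022), Barlow Twins (BT; Zbontar et al., 2021) and the Spectral Contrastive loss (SCL; HaoChen et al., 2021). Their main result, Theorem 7, states that under a uniform class prior each method $m$ satisfies

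$$\inf_W \mathcal L_{\rm SupJE}(f,W)\le \mathcal L_m(f)+2\beta\sigma'+\mathbf 1_{\{m=\rm BT\}}\zeta. \tag{1}$$

Here $\mathcal L_{\rm SupJE}$ is a supervised version of the pretext loss, $\beta$ weights the invariance term, and $\zeta$ is a correction that must be estimated separately. J. Wang et al. (2026) prove a bound of the same additive form for convex contrastive losses and arbitrary priors, with an *internal discrepancy* in place of $\sigma'$.

Both bounds charge the encoder for invariant features that vary within a class, whether or not these features harm classification. The pretext loss rewards such features. As a result, at zero VICReg loss in dimension $d$, the squared-loss version of (1) is at least $1-C/d$, even if the downstream loss is zero. The zero classifier has loss $1$.

Other guarantees rest on assumptions about the encoder. HaoChen et al. (2021) and HaoChen and Ma (2023) analyze minimizers or near-minimizers through the augmentation graph. Luthra et al. (2026) obtain exact identities for centered, whitened features and balanced binary tasks. These results do not identify the best guarantee for an arbitrary encoder. Table 1 gives an overview.

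| | Pretext loss | Encoders | Class prior | Form of the result |
|---|---|---|---|---|
| HaoChen et al. (2021) | SCL | near-minimizers | any | graph-based bound |
| HaoChen and Ma (2023) | VICReg-type | minimizers | any | graph-based bound |
| Luthra et al. (2026) | whitening | whitened | two balanced classes | identities, few-shot bound |
| J. Wang et al. (2026) | convex contrastive | bounded | any | additive bound |
| Wasserer et al. (2026) | SCL, VICReg, BT | unit norm | uniform in (1) | additive bound |
| This paper | SCL, VICReg, BT | unit norm | any | exact worst case (BT: within $1/C$) |

Table 1: Transfer results for linear downstream classification.

**Contribution.** We replace (1) by bounds that come with matching examples.

- We show that one scalar determines the optimal SupJE and squared losses and bounds the optimal top-1 error. We also characterize the moment matrices that an encoder and an augmentation pipeline can produce.
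- We derive the *optimal transfer bound* for VICReg and SCL, a nearly optimal bound for BT without $\zeta$, and the optimal bound based on the pretext second-moment matrices (Theorems 5 and 6).
- We show that these results imply (1) and the SCL bound of J. Wang et al. (2026). For VICReg and SCL, they become exact as the pretext loss tends to zero.
- We deduce a label-free transfer bound, and a PAC-Bayesian certificate that also covers the estimation of the augmentation term.

## 2. Preliminaries

We use the setting of Wasserer et al. (2026), with a general class prior.

**The Two-Stage Pipeline.** An anchor $\bar x$ has a label $y\in[C]$ with prior probabilities $\pi_c>0$. Given $(\bar x,y)$, the views $x,x^+$ are drawn independently from $\mathcal A(\cdot\mid\bar x)$. As in the proof of (1), a downstream example is distributed as $(x,y)$. For an encoder $f:\mathcal X\to\mathbb S^{d-1}$, write $z=f(x)$, $z^+=f(x^+)$ and $\mu_c=\mathbb E[z\mid y=c]$. A *problem* consists of a data distribution, an augmentation pipeline and an encoder. The integers $C$ and $d$ are fixed throughout. Define

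$$\Sigma=\mathbb E[zz^\top],\qquad K=\mathbb E[z z^{+\top}],\qquad M=\sum_c\pi_c\mu_c\mu_c^\top .$$

We write $A^\dagger$ for the pseudoinverse, $\operatorname{eig}_i(A)$ for the $i$-th largest eigenvalue, and $\bar C=\min(C,d)$.

**Pretext Task.** Let $a=\operatorname{tr}K$, $q=\operatorname{tr}\Sigma^2$ and $\kappa=\operatorname{tr}K^2$. For $\beta,\lambda>0$, the population losses of Wasserer et al. (2026, Proposition 10) read

$$\mathcal L_{\rm VICReg}=-2\beta a+\lambda q+c_{\rm VICReg},\qquad \mathcal L_{\rm BT}=-2\beta a+\kappa+c_{\rm BT},$$

with $c_{\rm VICReg}=2\beta-\lambda/d$ and $c_{\rm BT}=\beta^2d$. SCL is VICReg with $\beta=1$. For BT we have $\lambda=1$, and the correction in (1) is $\zeta=q-\kappa$ (their Lemma 6).

**Augmentation Strength.** The term in (1) is $\sigma'=\mathbb E|z^\top(z^+-\mu_y)|$. We use its signed version

$$s=\mathbb E\big[z^\top(z^+-\mu_y)\big],\qquad\text{and set}\qquad b=a-s=\operatorname{tr}M .$$

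Clearly $s\le\sigma'$. If $a=1$, then $z=z^+$ and $s=\sigma'$. J. Wang et al. (2026) assume that the view determines the label and use $\mathrm{Disc}=\mathbb E\|\mathbb E[z^+\mid x]-\mu_y\|$. In that setting, Cauchy–Schwarz gives $s\le\mathrm{Disc}$.

**Downstream Task.** For $W\in\mathbb R^{C\times d}$ with rows $w_c$, let

$$\begin{aligned}
\mathcal L_{\rm SupJE}(f,W)&=\mathbb E\Big[-2\beta\, z^\top w_y+\lambda\sum_c\pi_c(z^\top w_c)^2\Big]+c_m,\\
\mathcal L_{\rm SL}(f,W)&=\sum_c\frac1{C\pi_c}\,\mathbb E\big(z^\top w_c-\mathbf 1_{\{y=c\}}\big)^2,\\
\operatorname{err}(f,W)&=\frac1C\sum_c\mathbb P\Big(z^\top w_c\le\max_{c'\ne c}z^\top w_{c'}\ \Big|\ y=c\Big).
\end{aligned}$$

Under a uniform prior, these are the SupJE loss in (1), the usual squared loss, and the top-1 error with ties counted as errors. The prior weighting of SupJE is that of J. Wang et al. (2026). For a uniform prior and the *SL-ratio* $\lambda/\beta=C$, (1) becomes

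$$\inf_W\mathcal L_{\rm SL}(f,W)\le 1-2(a-\sigma')+Cq, \tag{2}$$

which is Corollary 8 of Wasserer et al. (2026).

**PAC-Bayesian Framework.** We use one standard result, in which $\mathrm{kl}$ denotes the binary relative entropy.

**Theorem 1 (PAC-Bayes-kl bound; Maurer, 2004)** *Consider a $[0,1]$-valued loss, an i.i.d. sample of size $N\ge8$ and a prior $P$ independent of the sample. With probability at least $1-\delta$, the empirical and population risks of every posterior $Q$ satisfy*

$$\mathrm{kl}\big(\hat L(Q)\,\|\,L(Q)\big)\le\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt N/\delta)}{N}.$$

## 3. Worst-Case Analysis of the Two-Stage Pipeline

We first reduce the downstream task to a question about $(M,K,\Sigma)$. We then state the transfer bounds and their optimality, and finally turn them into certificates.

### 3.1. Unification of Downstream Losses

The central quantity is an uncentered version of the trace statistic of Pillai (1955),

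$$T=\operatorname{tr}(\Sigma^\dagger M)\in[0,\bar C].$$

It can be read as the effective number of classes that a linear classifier distinguishes.

**Proposition 2 (Unification of downstream losses)** *Every problem satisfies*

$$\inf_W\mathcal L_{\rm SupJE}=c_m-\frac{\beta^2}{\lambda}T,\qquad \inf_W\operatorname{err}\ \le\ \inf_W\mathcal L_{\rm SL}=1-\frac TC .$$

**Proof** See Appendix A. ∎

The two identities are least-squares calculations. They show that a bound on $T$ controls the squared loss for all hyperparameters, with no need for the SL-ratio. The usual passage from squared loss to top-1 error costs a factor of two. We avoid it by rescaling the rows of $W$ at random, using exponential clocks as in Buchbinder et al. (2013).

**Proposition 3 (Realizable moments)** *The matrices of every problem satisfy*

$$0\preceq M\preceq K\preceq\Sigma,\qquad\operatorname{tr}\Sigma=1,\qquad\operatorname{rank}M\le C. \tag{3}$$

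*Conversely, every triple satisfying (3) arises from a problem with finite support and a uniform prior in which each view determines its label.*

**Proof** See Appendix B. ∎

### 3.2. Optimal Transfer Bounds

We define three lower bounds on $T$. Each depends on the labels only through $s$, since $b=a-s$.

**Definition 4 (Transfer functions)**

*(a) VICReg and SCL.* For $t\in[0,d]$, let $j=\lfloor t\rfloor$, $\theta=t-j$ and $\varphi(t)=j+\theta^2$. Put

$$\Gamma(b,t)=\begin{cases}
\dfrac1d & \text{if } b\le t/d,\\[2mm]
\dfrac1d+\dfrac{(b-t/d)^2}{\varphi(t)-t^2/d} & \text{if } t>0\text{ and } t/d<b\le\varphi(t)/t,\\[3mm]
\dfrac{(1-b)^2+(b-\theta)^2/j}{(1-\theta)^2} & \text{if } t\ge1\text{ and } b>\varphi(t)/t,\\[2mm]
\infty&\text{otherwise.}
\end{cases}$$

Define $T_{\rm V}(b,q)=\min\{t\in[0,d]:\Gamma(b,t)\le q\}$.

*(b) Barlow Twins.* Let $0<b\le a\le1$ and $\kappa\ge a^2/d$. The function $b^2/t+(a-b)^2/(d-t)$ decreases strictly from $\infty$ to $a^2/d$ on $(0,db/a]$, where the second term is zero if $a=b$. It equals $\kappa$ at

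$$\tau(b,a,\kappa)=\frac{2b^2}{\Lambda+\sqrt{\Lambda^2-4\kappa b^2/d}},\qquad \Lambda=\kappa+\frac{a(2b-a)}d .$$

Define $T_{\rm B}(b,a,\kappa)=\dfrac{b}{1-a+b}\,\tau(b,a,\kappa)$, and set $\tau=T_{\rm B}=0$ if $b=0$.

*(c) Full second moments.* With $R=K^{1/2}\Sigma^\dagger K^{1/2}$, define

$$T_{\rm mat}(b,K,\Sigma)=\sup_{\gamma\ge0}\Big\{\gamma b-\sum_{i\le\bar C}\big[\operatorname{eig}_i(\gamma K-R)\big]_+\Big\}.$$

All three are easy to evaluate. The first needs a bisection, the second is explicit, and the third is a concave maximization in one variable.

**Theorem 5 (Transfer bounds)** *For every problem, with any class prior,*

$$T\ \ge\ T_{\rm mat}(b,K,\Sigma)\ \ge\ \max\{T_{\rm V}(b,q),\,T_{\rm B}(b,a,\kappa)\}.$$

*Hence, for all methods and hyperparameters and each $T_*\in\{T_{\rm V},T_{\rm B},T_{\rm mat}\}$,*

$$\inf_W\mathcal L_{\rm SupJE}\le c_m-\frac{\beta^2}\lambda T_*,\qquad\inf_W\operatorname{err}\le\inf_W\mathcal L_{\rm SL}\le1-\frac{T_*}C .$$

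**Theorem 6 (Optimality)** *Given any problem, there is a problem with a uniform prior that has*

1. *the same $(K,\Sigma,s)$ and $T=T_{\rm mat}$;*

*there is one that has*

2. *the same $(a,q,s)$ and $T=T_{\rm V}$;*

*and there is one that has*

3. *the same $(a,\kappa,s)$ and $T<T_{\rm B}+1$, with $T=T_{\rm B}$ if $\tau$ is an integer.*

*The top-1 bound is also attained:*

4. *Let $j<d$ divide $C$, and let $j/d\le b\le a\le1$ and $q=b^2/j+(1-b)^2/(d-j)$. Then $T_{\rm V}(b,q)=j$, and some problem with these values has $\inf_W\operatorname{err}=1-j/C$.*

Part 2 says that no function of the invariance term, the contrastive term and $s$ gives a smaller SupJE or squared-loss bound for VICReg or SCL, at any feasible input. Part 1 gives the same conclusion for bounds that use $K$ and $\Sigma$ in full. In particular, no pretext loss built from these matrices can, together with $s$, certify more than $T_{\rm mat}$.

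*Proof sketch.* By Proposition 3, finding the worst problem means minimizing $\operatorname{tr}(\Sigma^\dagger M)$ subject to (3). When $K$ and $\Sigma$ are given, we relax the rank constraint and show that the relaxation is exact. When only $q$ is given, the worst case puts the class signal in the leading eigendirections of $\Sigma$, and we optimize the spectrum. This step is a fractional form of the principle of Fan (1949). Kutluozen et al. (2026) use a related spectral ceiling for reverse probes. BT does not observe the augmentation noise $\Sigma-K$, so the worst case puts this noise on top of the class signal. A polynomial inequality certifies the resulting bound. Full proofs are in Appendix C.

**Corollary 7 (Comparison with additive bounds)**

*(a) For every method $m$,*

$$\inf_W\mathcal L_{\rm SupJE}\le c_m-\frac{\beta^2}{\lambda}T_{\rm V}\le\mathcal L_m+2\beta s+\mathbf 1_{\{m=\rm BT\}}\zeta-\frac{(\lambda q-\beta b)^2}{\lambda q}.$$

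*(b) For VICReg and SCL, both $T$ and $T_{\rm V}$ lie within*

$$d\Big(\frac{\mathcal L_m}{2\beta}+\sqrt{\frac{C\mathcal L_m}{\lambda}}\Big)$$

*of $d(1-s)$. In contrast, the right side of (2) is at least $1-C/d$ whenever $\mathcal L_m=0$.*

*(c) If $\chi$ is the ratio of the largest to the smallest nonzero eigenvalue of $\Sigma$, then $T/\chi\le T_{\rm mat}\le T$.*

**Proof** See Appendix D. ∎

Since $s\le\sigma'$ and $s\le\mathrm{Disc}$, part (a) implies both (1) and the unit-norm SCL bound $\mathcal L_{\rm SCL}+2\,\mathrm{Disc}$ of J. Wang et al. (2026). It is strictly stronger whenever $\lambda q\ne\beta b$. Part (b) makes the surrogate relation two-sided. Parts (b) and (c) give a stable multiclass counterpart of the identities that Luthra et al. (2026) prove under exact whitening.

Like $\sigma'$, the term $s$ depends on the encoder and is estimated from labels. It can be replaced by a constant of the pipeline. For $\rho\in[0,1)$, call the pipeline *$\rho$-mixing* if every square-integrable function $h$, with class means $\bar h_c$, satisfies

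$$\mathbb E\big[(h(x)-\bar h_y)(h(x^+)-\bar h_y)\big]\le\rho\,\mathbb E\big[(h(x)-\bar h_y)^2\big].$$

This is a version of the within-cluster expansion assumption of HaoChen and Ma (2023).

**Corollary 8 (Label-free transfer bound)** *Suppose the pipeline is $\rho$-mixing, and let $b_\rho=[a-\rho]_+/(1-\rho)$.*

*(a) We have $T\ge T_{\rm V}(b_\rho,q)$. If $a\ge\rho$, some $\rho$-mixing problem with the same $(a,q)$ attains equality.*

*(b) Suppose also that the prior is uniform, views determine labels, $d\ge C$ and $\lambda/\beta\le(1-\rho)C$. Then, for VICReg and SCL and every encoder $f$,*

$$\inf_W\operatorname{err}(f,W)\le\inf_W\mathcal L_{\rm SL}(f,W)\le\frac C\lambda\Big(\mathcal L_m(f)-\min_{f':\mathcal X\to\mathbb S^{d-1}}\mathcal L_m(f')\Big).$$

**Proof** See Appendix E. ∎

The bound in (b) has no additive term. At $\rho=0$, its range of hyperparameters ends at the SL-ratio.

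### 3.3. PAC-Bayesian Downstream Bounds

Each scalar input of Theorem 5 is the mean of a bounded statistic. Let $(z,z^+)$ and $(z',z'^+)$ come from independent positive pairs. Let $\tilde z,\tilde z'$ come from two independent examples of a common class drawn from $\pi$. Then

$$a=\mathbb E[z^\top z^+],\quad q=\mathbb E[(z^\top z')^2],\quad\kappa=\mathbb E[(z^{+\top}z')(z'^{+\top}z)],\quad b=\mathbb E[\tilde z^\top\tilde z'].$$

For each statistic, take an i.i.d. sample of size at least $8$, rescale the statistic to $[0,1]$, and apply Theorem 1 with confidence parameter $\delta/4$. The four samples may overlap. This gives lower limits $a_0,b_0$ and upper limits $q_0,\kappa_0$ for the $Q$-averages. Replace $b_0$ by $\max(b_0,0)$ and then $a_0$ by $\max(a_0,b_0)$.

**Corollary 9 (Downstream certificate)** *With probability at least $1-\delta$, for all $Q$,*

$$\mathbb E_{f\sim Q}\inf_W\operatorname{err}(f,W)\le\mathbb E_{f\sim Q}\inf_W\mathcal L_{\rm SL}(f,W)\le1-\frac{\max\{\tau(b_0,1,q_0),\,T_{\rm B}(b_0,a_0,\kappa_0)\}}{C}.$$

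**Proof** The four limits hold simultaneously by a union bound. The replacements preserve them because $0\le b\le a$. Apply Lemma 10 in Appendix C to the random triples $(M,\Sigma,\Sigma)$ and $(M,K,\Sigma)$, and use Proposition 2. ∎

## 4. Numerical Evaluation

We evaluate the bounds on an exact example and on published measurements. No networks were trained. Throughout, $d=256$ and $C=10$.

### 4.1. An Exactly Solvable Example

Take the problem of Appendix C.4 with $j=C$ and identical views. A fraction $b$ of the feature energy encodes the class, and the remainder encodes invariant information unrelated to the class. Here $s=\sigma'=1-b$ and $\mathrm{Disc}=\sqrt{1-b}$. The right side of (2) equals $(1-b)^2d/(d-C)$.

| | $b=10/256$ | $b=0.15$ | $b=0.5$ |
|---|---|---|---|
| (2) with $\mathrm{Disc}$ (J. Wang et al., 2026) | 0.9996 | 0.896 | 0.674 |
| (2) with $\sigma'$ (Wasserer et al., 2026) | 0.961 | 0.752 | 0.260 |
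| Theorem 5 | **0** | **0** | **0** |
| True value | 0 | 0 | 0 |

Table 2: Upper bounds on the optimal squared loss.

### 4.2. Published Measurements

Wasserer et al. (2026) report $\mathcal L_m$ and $\sigma'$, but not $a$ and $q$ separately. For VICReg, Appendix D shows that

$$1-\sigma'-\frac{\mathcal L_m}{2\beta}\le\frac Td+\frac\beta{2\lambda}\Big(\varphi(T)-\frac{T^2}d\Big). \tag{4}$$

For $\beta=1$ and $\lambda=10$, the right side increases on $[0,10]$. Table 3 inserts the test values from their Tables 3 and 5, with cropping.

| | Zero classifier | Bound (1) | Bound from (4) | Measured |
|---|---|---|---|---|
| CIFAR-10 | 1.961 | 1.896 | 1.863 | 1.476 |
| MNIST | 1.961 | 1.852 | 1.801 | 1.050 |

Table 3: Plug-in values for the SupJE loss. These are not confidence bounds.

From the same two inputs, the guaranteed gain over the zero classifier grows by about half. A large gap to the measured loss remains. Evaluating $T_{\rm mat}$ would require the unreported matrices $K$ and $\Sigma$, but no further labels.

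## 5. Discussion and Future Work

Theorems 5 and 6 determine what the VICReg and SCL loss terms, together with $s$, imply about the downstream SupJE and squared losses. A better guarantee needs more information about the problem.

**Loss function design.** The function $T_{\rm V}$ depends on the invariance term only through $b=a-s$. Better alignment therefore helps only if it raises same-class similarity, as it does under the mixing condition of Corollary 8. The BT bound carries the additional factor $b/(1-a+b)$, which is the cost of leaving augmentation noise out of the contrastive term.

**Scope of optimality.** The bounds hold for every prior, while the matching examples use a uniform one. Knowing an imbalanced prior may allow a better bound. So may knowing $\sigma'$ in addition to $s$ when $a<1$. We leave open the exact BT value for non-integer $\tau$, and the exact top-1 value outside the family in part 4 of Theorem 6.

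**Linear evaluation.** Like (1), our results concern the best linear classifier. Learning it from labeled data adds an estimation error that we do not analyze.

## Appendix A. Proof of Proposition 2

Each $\mu_c$ lies in the range of $\Sigma$, and $T=\sum_c\pi_c\mu_c^\top\Sigma^\dagger\mu_c$. Expanding the losses gives

$$\mathcal L_{\rm SupJE}=c_m+\sum_c\pi_c\big(\lambda w_c^\top\Sigma w_c-2\beta w_c^\top\mu_c\big),\qquad
\mathcal L_{\rm SL}=\sum_c\frac{w_c^\top\Sigma w_c-2\pi_cw_c^\top\mu_c+\pi_c}{C\pi_c}.$$

These are minimized at $w_c=(\beta/\lambda)\Sigma^\dagger\mu_c$ and $w_c=\pi_c\Sigma^\dagger\mu_c$, respectively. Substituting proves both identities.

For the top-1 error, let $v_c=z^\top\Sigma^\dagger\mu_c$ and $S=\sum_c\pi_cv_c^2$. Then $\mathbb E[v_y]=\mathbb E[S]=T$. Draw independent standard exponential variables $E_1,\dots,E_C$, independently of the data, and set

$$w_c=\sqrt{\pi_c/E_c}\ \Sigma^\dagger\mu_c .$$

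Let $P(z,y)$ be the probability, over these variables, that class $y$ has the strictly largest score at $z$.

Suppose $v_y>0$. Then $y$ wins exactly when it has the smallest value of $E_c/(\pi_cv_c^2)$ among the classes with $v_c>0$. These values are independent exponentials with rates $\pi_cv_c^2$. Therefore

$$\frac{P(z,y)}{\pi_y}=\frac{v_y^2}{\sum_c\pi_c[v_c]_+^2}\ge\frac{v_y^2}S\ge2v_y-S .$$

If $v_y\le0$, then $2v_y-S\le0\le P(z,y)/\pi_y$ as well. Averaging gives

$$\mathbb E_W\big[C(1-\operatorname{err}(f,W))\big]=\mathbb E\big[P(z,y)/\pi_y\big]\ge2T-T=T .$$

Some realization of $W$ therefore has error at most $1-T/C$. ∎

## Appendix B. Proof of Proposition 3

**Necessity.** Let $g=\mathbb E[z\mid\bar x]$. Then $K=\mathbb E[gg^\top]$ and $\mu_y=\mathbb E[g\mid y]$. Hence $\Sigma-K=\mathbb E\operatorname{Cov}(z\mid\bar x)\succeq0$ and $K-M=\mathbb E\operatorname{Cov}(g\mid y)\succeq0$. The remaining conditions are immediate.

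**Class means.** Given a triple satisfying (3), write $M=UU^\top$ with $U\in\mathbb R^{d\times C}$. There is an orthogonal matrix $O$ such that $O^\top U^\top UO$ has constant diagonal $b/C$, a special case of the Schur–Horn theorem (Horn, 1954). To construct $O$, choose a unit vector at which the quadratic form equals its average eigenvalue, and repeat on the orthogonal complement.

Let $\mu_c$ be $\sqrt C$ times the $c$-th column of $UO$. Then $\|\mu_c\|^2=b$ and $\frac1C\sum_c\mu_c\mu_c^\top=M$.

**Adding a covariance on a sphere.** Fix $u\in\mathbb R^d$ and $N\succeq0$ with trace $n$. We construct a random vector with mean $u$, covariance $N$ and constant squared norm $\|u\|^2+n$. If $n=0$, take $u$ itself.

Otherwise, write $N=\sum_in_iv_iv_i^\top$ with orthonormal $v_i$, and choose the index $i$ with probability $n_i/n$. The equation $\xi^2+2\xi\,u^\top v_i=n$ has two roots with product $-n$. Let $\xi$ have the mean-zero distribution on these roots. Taking expectations in the equation gives $\mathbb E[\xi^2\mid i]=n$. The vector $u+\xi v_i$ has the three required properties.

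**The problem.** Draw $y$ uniformly. Apply the construction to $(\mu_y,K-M)$ to obtain $g$ with $\|g\|^2=a$. The anchor is $(y,g)$. To draw a view, apply the construction to $(g,\Sigma-K)$ to obtain a unit vector $z$, and output $x=(y,z)$. The encoder $f(y,z)=z$ has moments $(M,K,\Sigma)$. ∎

## Appendix C. Proof of Theorems 5 and 6

### C.1. Full second moments

Let $\mathcal H=\{H:0\preceq H\preceq I,\ \operatorname{tr}H\le\bar C\}$. For symmetric $A$, diagonalization shows that

$$\max_{H\in\mathcal H}\operatorname{tr}(HA)=\sum_{i\le\bar C}[\operatorname{eig}_i(A)]_+ .$$

The set $\mathcal H$ is compact and convex, so the minimax theorem gives

$$T_{\rm mat}=\sup_{\gamma\ge0}\min_{H\in\mathcal H}\big\{\operatorname{tr}(HR)+\gamma(b-\operatorname{tr}(HK))\big\}=\min\{\operatorname{tr}(HR):H\in\mathcal H,\ \operatorname{tr}(HK)\ge b\}. \tag{5}$$

**Lower bound.** Let $H_0=(K^\dagger)^{1/2}M(K^\dagger)^{1/2}$. By (3), $0\preceq H_0\preceq I$, $\operatorname{rank}H_0\le\bar C$ and $K^{1/2}H_0K^{1/2}=M$. Thus $H_0$ is feasible in (5) with value $T$, and $T\ge T_{\rm mat}$.

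**Attainment.** We use a rank argument in the style of Pataki (1998). Let $H$ be an extreme point of the compact convex set of minimizers in (5). Suppose that two eigenvalues of $H$ lie in $(0,1)$. The symmetric matrices supported on the span of two corresponding orthonormal eigenvectors form a three-dimensional space. This space contains some $\Delta\neq0$ with $\operatorname{tr}\Delta=\operatorname{tr}(\Delta K)=0$.

For small $\varepsilon>0$, both $H\pm\varepsilon\Delta$ are feasible. Optimality forces $\operatorname{tr}(\Delta R)=0$, so both are minimizers, which contradicts extremality. Hence at most one eigenvalue of $H$ lies in $(0,1)$, and $\operatorname{rank}H=\lceil\operatorname{tr}H\rceil\le\bar C$.

Choose $\alpha\in[0,1]$ so that $M'=\alpha K^{1/2}HK^{1/2}$ has trace $b$. By Proposition 3, the triple $(M',K,\Sigma)$ comes from a problem. Its value of $T$ is at most $T_{\rm mat}$, and the lower bound forces equality. This proves part 1 of Theorem 6.

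### C.2. VICReg and SCL

Work in an eigenbasis of $\Sigma$, with eigenvalues $p_1\ge\dots\ge p_d$. Let $b_i$ and $k_i$ be the diagonal entries of $M$ and $K$ in this basis. With the convention $0/0=0$,

$$0\le b_i\le k_i\le p_i,\qquad T=\sum_i\frac{b_i}{p_i},\qquad\sum_ik_i^2\le\kappa . \tag{6}$$

Let $h(t)=(1,\dots,1,\theta,0,\dots,0)\in\mathbb R^d$ have coordinate sum $t$, so that $\|h(t)\|^2=\varphi(t)$. We claim that

$$\Gamma(b,t)=\min\{\|p\|^2:p\text{ a probability vector},\ \langle p,h(t)\rangle\ge b\}. \tag{7}$$

Write $h=h(t)$ and take the cases of Definition 4(a) in order.

*Case 1.* The uniform vector is feasible and has the smallest norm.

*Case 2.* A feasible $p$ satisfies $b-t/d\le\langle p-\mathbf 1/d,\,h-t\mathbf 1/d\rangle$. Cauchy–Schwarz gives $\|p\|^2\ge\Gamma(b,t)$. Equality holds at

$$p=\frac{\mathbf 1}d+\gamma\Big(h-\frac td\mathbf 1\Big),\qquad\gamma=\frac{b-t/d}{\varphi(t)-t^2/d}.$$

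This vector is nonnegative because $b\le\varphi(t)/t$ implies $\gamma\le1/t$.

*Case 3.* Here $0<\theta<1$, and $\omega=(1-b)/(1-\theta)$ satisfies $\omega<\theta/t$. Let $p^*$ consist of $j$ entries $(1-\omega)/j$, then $\omega$, then zeros. We have $\langle p^*,h\rangle=b$ and $\|p^*\|^2=\Gamma(b,t)$. Moreover, $p^*=[\gamma h-\eta\mathbf 1]_+$ coordinatewise, where

$$\eta=\frac{\theta-\omega t}{j(1-\theta)}>0,\qquad\gamma=\frac{\eta+\omega}\theta>0 .$$

Every feasible $p$ therefore satisfies $\langle p^*,p\rangle\ge\gamma b-\eta=\|p^*\|^2$, so $\|p\|\ge\|p^*\|$.

*Case 4.* Here $t<1$ and $b>t$, so no vector is feasible.

This proves (7). By compactness, the minimum defining $T_{\rm V}$ exists. Also, $\Gamma$ is nonincreasing in $t$ and nondecreasing in $b$.

**Lower bound.** The numbers $b_i/p_i$ lie in $[0,1]$ and sum to $T$. Since the eigenvalues are sorted,

$$b=\sum_i\frac{b_i}{p_i}\,p_i\le\langle p,h(T)\rangle .$$

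By (7), $\Gamma(b,T)\le q$, and so $T\ge T_{\rm V}$.

**Attainment.** Let $t=T_{\rm V}(b,q)\le\bar C$. By (7), there is a probability vector $p$ with $\|p\|^2\le q$ and $\langle p,h(t)\rangle\ge b$. Move $p$ along the segment toward $e_1$ until $\|p\|^2=q$. This is possible because $q\le1$, and it does not decrease $\langle p,h(t)\rangle$. Put

$$\Sigma'=\operatorname{diag}(p),\qquad M'=\alpha\operatorname{diag}\big(h_i(t)p_i\big),\qquad K'=M'+\frac s{1-b}(\Sigma'-M').$$

Here $\alpha\in[0,1]$ is chosen so that $\operatorname{tr}M'=b$, and we take $K'=M'$ if $b=1$. Since $0\le s\le1-b$ and $\operatorname{rank}M'\le\lceil t\rceil\le C$, the triple satisfies (3). It has the prescribed $(a,q,s)$. Its value of $T$ is at most $t$, and hence equal to $t$. This proves part 2 of Theorem 6.

### C.3. Barlow Twins

We prove the lower bound in an averaged form, which Corollary 9 also uses.

**Lemma 10** *Let $(M,K,\Sigma)$ be a possibly random triple with $0\preceq M\preceq K\preceq\Sigma$ and $\operatorname{tr}\Sigma=1$. Suppose that $0\le b_0\le a_0$, $\mathbb E[b]\ge b_0$, $\mathbb E[a]\ge a_0$ and $\mathbb E[\kappa]\le\kappa_0$. Then $\mathbb E[T]\ge T_{\rm B}(b_0,a_0,\kappa_0)$.*

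**Proof** The hypotheses imply $a_0\le1$ and $\kappa_0\ge a_0^2/d$. We may assume $b_0>0$ and, by continuity of $\tau$, that $\kappa_0>a_0^2/d$. Set

$$t=\tau(b_0,a_0,\kappa_0),\qquad u=\frac{b_0}t,\qquad r=\frac{a_0-b_0}{d-t},\qquad w=\frac{1-a_0+b_0}t .$$

Since $t<db_0/a_0$, we have $0\le r<u\le w$. Define

$$D=\frac{u^2-r^2}w,\qquad B=\frac{w(u^2-r^2)}u,\qquad A=2(u-r)+\frac{u^2-r^2}u-D .$$

All three constants are positive. We claim that whenever $0\le b_i\le k_i\le p_i$,

$$Ab_i\le(k_i-r)^2+B\frac{b_i}{p_i}+D(p_i-k_i). \tag{8}$$

This is clear if $b_i=0$. Both sides are affine in $b_i$, so it remains to check $b_i=k_i>0$. Write $k_i=uv^2$ with $v>0$. The AM–GM inequality gives $Bk_i/p_i+Dp_i\ge2(u^2-r^2)v$. Hence the right side of (8) minus the left side is at least

$$(uv^2-r)^2+2(u^2-r^2)v-(A+D)uv^2=(v-1)^2\big(u^2v(v+2)+r^2\big)\ge0 .$$

Summing (8) over $i$ and using (6) gives

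$$BT\ge Ab+2ra-D(1-a)-dr^2-\kappa . \tag{9}$$

Equality holds in (8) at $(b_i,k_i,p_i)=(u,u,w)$ and at $(0,r,r)$. Add these two equalities with weights $t$ and $d-t$. Using $tu+(d-t)r=a_0$ and $tu^2+(d-t)r^2=\kappa_0$, we obtain

$$B\,\frac{tu}w=Ab_0+2ra_0-D(1-a_0)-dr^2-\kappa_0 .$$

Take expectations in (9) and compare with this identity. It follows that $\mathbb E[T]\ge tu/w=T_{\rm B}(b_0,a_0,\kappa_0)$. ∎

For a deterministic triple, the lemma gives $T\ge T_{\rm B}$. Applying the bounds $T\ge T_{\rm V}$ and $T\ge T_{\rm B}$ to the problem constructed in C.1 gives $T_{\rm mat}\ge\max\{T_{\rm V},T_{\rm B}\}$. Together with Proposition 2, this proves Theorem 5.

**Attainment.** If $b=0$, then $M=0$, and realizing the given triple by Proposition 3 gives $T=T_{\rm B}=0$. Otherwise, let $j=\lceil\tau\rceil$. Lemma 10 applied to $(M/a,K/a,K/a)$ gives

$$\tau(b,a,\kappa)=\tau(b/a,1,\kappa/a^2)\le\operatorname{tr}(K^\dagger M)\le\bar C,$$

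so $j\le\bar C$.

If $j\ge db/a$, let $k=(a/d)\mathbf 1$. Otherwise, let $k$ have $j$ entries $b/j$ followed by $d-j$ entries $(a-b)/(d-j)$. In both cases $k$ has sum $a$, its first $j$ entries sum to at least $b$, and $\|k\|^2\le\kappa$.

Since $\kappa\le a^2$, we can move $k$ toward $ae_1$ until $\|k\|^2=\kappa$. The sum $\nu$ of its first $j$ entries is still at least $b$. With $K_j=\operatorname{diag}(k_1,\dots,k_j,0,\dots,0)$, put

$$K'=\operatorname{diag}(k),\qquad M'=\frac b\nu K_j,\qquad\Sigma'=K'+\frac{1-a}\nu K_j .$$

This triple satisfies (3) and has the prescribed $(a,\kappa,s)$. Its value of $T$ is at most

$$\frac{jb}{\nu+1-a}\le\frac{b}{1-a+b}\lceil\tau\rceil<T_{\rm B}+1 .$$

If $\tau$ is an integer, the middle expression equals $T_{\rm B}$. This proves part 3 of Theorem 6.

### C.4. Top-1 error

Take a uniform prior and split the classes into $j$ equal groups, with $G(y)$ the group of $y$. Let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_{d-j}\}$ and independent of $y$. A view is $(y,\xi)$, and its feature is

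$$z=\big(\sqrt b\,e_{G(y)},\ \sqrt{1-b}\,\xi\big)\in\mathbb R^j\times\mathbb R^{d-j}.$$

With probability $(a-b)/(1-b)$, taken to be $1$ if $b=1$, the anchor fixes $\xi$. Otherwise each view draws $\xi$ independently. This problem has the stated $(a,b,q)$ and has $T=j$, so $T_{\rm V}\le j$.

Lemma 10 applied to $(M,\Sigma,\Sigma)$ shows that every problem with these $(b,q)$ has $T\ge\tau(b,1,q)=j$. Part 2 of Theorem 6 then gives $T_{\rm V}=j$.

Classes in the same group have the same feature distribution, so every classifier based on $z$ has accuracy at most $j/C$. Proposition 2 gives the matching bound. This proves part 4. ∎

## Appendix D. Proof of Corollary 7 and Equation (4)

**(a)** By (7) and Cauchy–Schwarz, $b^2\le q\,\varphi(T_{\rm V})\le qT_{\rm V}$. For each method,

$$\mathcal L_m+2\beta s+\mathbf 1_{\{m=\rm BT\}}\zeta=c_m-2\beta b+\lambda q=c_m-\frac{\beta^2b^2}{\lambda q}+\frac{(\lambda q-\beta b)^2}{\lambda q}.$$

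Combining these two facts proves the claim.

**(b)** In (6), let $h_i=b_i/p_i$. These numbers lie in $[0,1]$ and sum to $T$, so $\|h\|^2\le\varphi(T)\le C$. Cauchy–Schwarz gives

$$\Big|b-\frac Td\Big|=\Big|\Big\langle p-\frac{\mathbf 1}d,\ h-\frac Td\mathbf 1\Big\rangle\Big|\le\sqrt{\Big(q-\frac1d\Big)\Big(\varphi(T)-\frac{T^2}d\Big)}. \tag{10}$$

The loss $\mathcal L_m=2\beta(1-a)+\lambda(q-1/d)$ is a sum of two nonnegative terms. Hence $1-a\le\mathcal L_m/(2\beta)$ and $q-1/d\le\mathcal L_m/\lambda$. Since $b=(1-s)-(1-a)$, the claim for $T$ follows from (10). The claim for $T_{\rm V}$ follows by applying this to the problem in part 2 of Theorem 6.

If $\mathcal L_m=0$, then $q=1/d$ and $a-\sigma'\le b=T/d\le C/d$. The right side of (2) is then at least $1-C/d$.

**(c)** Let $p_{\min}$ be the smallest nonzero eigenvalue of $\Sigma$. Every problem with the given $\Sigma$ and $b$ satisfies $b/p_1\le T\le b/p_{\min}$. By part 1 of Theorem 6, $T_{\rm mat}$ lies in this interval too, which proves the claim.

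**Equation (4).** By AM–GM, the right side of (10) is at most

$$\frac\lambda{2\beta}\Big(q-\frac1d\Big)+\frac\beta{2\lambda}\Big(\varphi(T)-\frac{T^2}d\Big).$$

Now use $b-\frac\lambda{2\beta}(q-\frac1d)=1-s-\frac{\mathcal L_m}{2\beta}$ and $s\le\sigma'$. ∎

## Appendix E. Proof of Corollary 8

**(a)** Summing the mixing inequality over the coordinates of $f$ gives $a-b\le\rho(1-b)$. Equivalently,

$$(1-\rho)(1-b)\le1-a. \tag{11}$$

Thus $b\ge b_\rho$. Since $T_{\rm V}$ is nondecreasing in $b$, we get $T\ge T_{\rm V}(b_\rho,q)$. In particular, $T_{\rm V}(b_\rho,q)\le\bar C$.

The construction in C.2, run with $b_\rho$ in place of $b$ and with $s=0$, gives a law of $(x,y)$ with statistics $(b_\rho,q)$ and $T=T_{\rm V}(b_\rho,q)$. Keep this law and change the pipeline as follows. With probability $\rho$, the anchor fixes the view. Otherwise, it fixes only the label, and the views are drawn independently from that class.

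This pipeline satisfies the mixing inequality with equality. Its alignment is $\rho+(1-\rho)b_\rho$, which equals $a$ when $a\ge\rho$.

**(b)** The encoder $f_0(x)=e_y$ has loss $\lambda(1/C-1/d)$. By (11) and $\beta C/\lambda\ge1/(1-\rho)$,

$$\frac C\lambda\big(\mathcal L_m(f)-\mathcal L_m(f_0)\big)=\frac{2\beta C}\lambda(1-a)+Cq-1\ \ge\ 1-2b+Cq\ \ge\ 1-\frac{b^2}{Cq}\ \ge\ 1-\frac TC .$$

The last expression is nonnegative, so $f_0$ minimizes the pretext loss. Proposition 2 completes the proof. ∎
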